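# Predictive Skills for Exploring Unseen Gridworlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Skills are transferred in the hope that they speed up learning in tasks the agent has never seen. Vereecken, Dickens and Russo observed such a speed-up for skills built on Outcome-Predictive State Representations. We quantify it for the search for a first reward in deterministic Gridworlds with $n$ cells, by agents that keep no record of the task.

Random primitive actions need order $n^2$ steps in the worst case. We show that one wall-following skill, with a termination probability set from $n$, reduces this to $O(n^{3/2}\sqrt{\log n})$ in every Gridworld. Mixing termination probabilities gives $O(nD\log^2 n)$, where $D\ge1$ bounds the nesting depth of the layout.

We prove two lower bounds, both of which allow probabilities tuned to $n$. Suppose actions are relative and predictions reveal only the goal and the branching of the layout. Then for each $1\le D\le\sqrt n$, every skill hierarchy with $s$ memory states and horizon at most $n/s^{O(1)}$ needs $nD/s^{O(1)}$ steps on some layout of depth at most $D$. The exponent $3/2$ is therefore optimal in that setting. If actions are cardinal and only the goal is predicted, at horizon at most $n/2$, any fixed number of memory states needs $n^{2-o(1)}$ steps. We do not determine the optimal exponent for cardinal actions with wall predictions.

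## 1 Introduction

A person lost in an unfamiliar building can put one hand on a wall and walk. This needs no map and can be done in any building. It can also fail, since the wall may belong to a pillar. Letting go from time to time removes the failure, but letting go too often turns the walk into aimless wandering.

Behaviours of this kind are called *skills* in hierarchical reinforcement learning. Vereecken et al. (2026) make skills transferable by defining them on *Outcome-Predictive State Representations* (OPSRs), which describe a state by the outcomes of short action sequences. In their experiments such skills accelerate learning in new tasks, and the benefit grows with the size of the task. They also suggest that outcomes irrelevant to reward, such as walking into a wall, may be worth predicting.

Their transfer guarantee concerns states whose predictions agree at every horizon, so it does not explain these observations. How much can local skills be guaranteed to help in a task unlike any seen before? Do more skills, longer horizons or deeper hierarchies help further? Which outcomes are needed?

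We study these questions for the time taken to find the first reward (Section 2). We show that following walls for random durations gives a polynomial improvement in the worst case over all Gridworlds, and that the time is governed by how deeply the loops of the layout are nested (Section 3). For agents that perceive branching but not compass directions or bends, we show that no hierarchy with polylogarithmically many memory states improves on this by more than logarithmic factors (Section 4). With cardinal actions and bounded memory, we show that the improvement disappears if only the goal is predicted (Section 5). Section 6 discusses earlier work and Section 7 concludes. Proofs are in Appendix A.

## 2 General Framework

### 2.1 Tasks and Outcomes

**Definition 1 (Gridworld).** A *layout* is a finite connected set $V\subset\mathbb Z^2$ of at least two cells. Joining adjacent cells gives a plane graph $G$. A *Gridworld* is a layout with a start state, a goal cell, and one of two action sets.

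- *Cardinal actions* attempt to move north, east, south or west. An attempt to leave $V$ has no effect.
- *Relative actions* are $0,1,2,3$. The state includes the exit through which the agent entered its cell. Action $i$ takes the $i$-th open exit clockwise from that one, counted cyclically, so action $0$ goes back.

We use three *outcomes*. The outcome `goal` signals entering the goal. With cardinal actions, `bump` signals a blocked move. With relative actions, `exits` is the number of open exits of the cell being left. Only `goal` carries reward.

**Definition 2 (OPSR).** Given a set of outcomes, the OPSR of *horizon* $k$ assigns to a state the outcome sequences produced by all action sequences of length $k$.

As in Vereecken et al. (2026), the agent is given its current OPSR exactly.

### 2.2 Skills Before the First Reward

**Definition 3 (skill controller).** A *skill controller* has $s$ memory states and an initial distribution on them. At each step it draws an action and a new memory state from a distribution determined by its memory state and current OPSR. Its *exploration time* in a task is the expected number of steps before it enters the goal.

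A library of options (Sutton et al., 1999) with a task-independent rule for choosing among them is a skill controller, whose memory holds the active option. A deeper hierarchy is one too, with the stack of active options as its memory. We allow all probabilities to depend on $n$.

This describes the first phase of a common learning agent. With zero initial values, random tie-breaking and reward only at the goal, an $\epsilon$-greedy learner chooses uniformly among its actions and options until it first succeeds. Agents that record visited cells fall outside the definition. They can explore in linear time by depth-first search.

A controller whose predictions never change is a *source*: a Markov chain on memory states whose transitions $(q,a,q')$ each emit a letter $a$. Both lower bounds reduce to statements about sources.

### 2.3 Nesting Depth

**Definition 4 (nesting depth).** The *depth* of a face of $G$ is the least number of edges that must be crossed to get from it to the outer face. The *nesting depth* of a layout is the greatest depth of a face.

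**Example 1.** A corridor has depth $0$, however long and winding it is. A chain of rooms contained in $r$ rows has depth at most $r/2$, however many rooms there are. Concentric ring corridors joined by doors have depth proportional to the number of rings.

**Proposition 1.** A layout with at most $n$ cells has nesting depth at most $\sqrt{n/2}$.

## 3 A Skill That Transfers to Every Gridworld

**Definition 5 (wall skill).** Let $q$ be a distribution on $(0,1]$. When invoked, the *wall skill* draws $\varepsilon$ from $q$ and tries a uniformly random direction. It then turns left after each successful move and right after each bump. After every step it terminates with probability $\varepsilon$. With relative actions, it takes a uniformly random open exit and then repeats action $1$.

At each *decision*, the *wall agent* invokes this skill with probability $1/5$. Otherwise it takes one step in a uniformly random direction, or through a uniformly random open exit if actions are relative.

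With cardinal actions, this is the uniform choice among four primitives and one skill. The agent needs only the horizon-$1$ OPSR of `bump`, or of `exits`. For a single value of $\varepsilon$ it has five memory states with cardinal actions and two with relative actions.

Without the skill, a straight corridor takes order $n^2$ steps. The following results hold for both action sets, with absolute constants.

**Theorem 1 (one skill).** Let $q$ be concentrated on $\varepsilon=\sqrt{(\ln n)/n}$. In every Gridworld with at most $n$ cells, the wall agent has exploration time
$$O\big(n^{3/2}\sqrt{\log n}\big),$$
and it makes $O(n\log n)$ decisions in expectation.

For general $\varepsilon$ the proof gives $O(\varepsilon n^2+n\log n/\varepsilon)$. The first term is the cost of abandoning long walls too early. The second is the cost of circling short ones. Mixing several scales adapts the skill to the layout.

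**Theorem 2 (nesting depth).** Consider a Gridworld with at most $n$ cells and nesting depth at most $D$, where $D\ge1$.

1. If $q(2^{-j})\propto2^{-j}$ for $0\le j\le\lceil\log_2 4n\rceil$, the wall agent has $O(\log n)$ memory states and exploration time $O(nD\log^2n)$.
2. If $q(2^{-j})\propto2^{-j}/(j+1)^2$ for all $j\ge0$, its exploration time is $O(nD\log^3n)$.

The second skill has countably many memory states, but depends on neither $n$ nor $D$. It explores every chain of rooms of bounded height in nearly linear time.

**Corollary 1.** If episodes do not end at the goal, each of these agents tries every available move at every cell within an expected time of $O(\log n)$ times the corresponding bound.

At that point the recorded experience determines the whole layout.

## 4 The Limits of Skill Hierarchies

The wall agent has one skill, looks one step ahead and decides at random. With relative actions, enriching it gains little in the worst case.

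**Theorem 3 (matching lower bound).** There is an absolute constant $K$ with the following property. Let $s,n\ge2$ and $1\le D\le\sqrt n$. Take any skill controller with $s$ memory states, relative actions, outcomes `goal` and `exits`, and horizon at most $n/s^K$. Then some Gridworld with at most $n$ cells and nesting depth at most $D$ gives it exploration time at least
$$nD/s^K.$$

Theorems 1–3 together give the following.

**Corollary 2.** Use relative actions, the outcomes `goal` and `exits`, and any fixed horizon $k\ge1$. For each fixed $s\ge2$, the best worst-case exploration time of an $s$-state controller tuned to $n$ lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\sqrt{\log n})$. If polylogarithmically many memory states are allowed, the best worst-case time over layouts of depth at most $D$ is $nD$ up to polylogarithmic factors, for every $1\le D\le\sqrt n$.

To prove Theorem 3 we decompose the controller into periodic sequences of turns. We build a small planar block that sends each of these sequences back where it came from. Random switching between the sequences lets the controller cross the block, but along a chain of blocks it can only diffuse. Crossing about $D$ blocks then takes about $D^2$ corridor traversals, each of length about $n/D$.

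## 5 Outcomes That Do Not Signal Reward

We return to cardinal actions. The outcome `bump` has reward weight zero, and `goal` alone suffices to describe the reward. For exploration it does not suffice.

**Theorem 4 (goal predictions alone).** For each $s$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$. Take any skill controller with $s$ memory states, cardinal actions, the single outcome `goal`, and horizon at most $n/2$. Then some corridor with at most $n$ cells gives it exploration time at least
$$n^2/(\ln n)^K.$$

For a fixed $s\ge5$, predicting one reward-irrelevant outcome one step ahead thus lowers the exponent from $2$ to at most $3/2$.

The difficulty in Theorem 4 is that probabilities may depend on $n$, which Theorem 1 shows to be a real advantage. The controller may have several modes, active on very different time scales. Whenever one mode drifts along our corridor, we fold the corridor so that crossing it requires moving against that drift.

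## 6 Discussion of Related Work

**Options for exploration.** Jinnai et al. (2019) measure options by the cover time of the resulting random walk, and compute options from the transition graph of the task. Dabney et al. (2021) use task-independent options that repeat an action for a duration $t$ drawn with probability proportional to $t^{-2}$. They support this choice empirically. The durations in Theorem 2(1) have the same form up to length about $n$, so our results give it a worst-case justification when the repeated behaviour is wall following.

**Walks in mazes.** Wall following is classical, as is the quadratic bound for random walks on graphs of bounded degree (Aleliunas et al., 1979). The closest construction to ours is the chiral walker of Osat et al. (2026), which follows walls and occasionally detaches. They demonstrate faster maze solving numerically. Our contribution is the guarantee for every layout, together with the lower bounds. Nearly linear times are known with more information: Bose and Morin (2002) use coordinates, and Bukh and Dubroff (2026) use a steering rule chosen for the graph.

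**Finite automata.** Budach (1978) proved that no deterministic finite automaton explores all grid mazes. Traps in planar graphs were developed by Blum and Kozen (1978) and Rollik (1980), and our blocks belong to this tradition. Randomized controllers escape such traps, and Theorem 3 bounds how quickly they can do so. Lenzen et al. (2014) study the trade-off between memory and small probabilities in the empty plane. David and Tiba (2018) study which mazes a blind robot can solve.

**Techniques.** Our upper bounds use the resistance method for hitting times and the urn paths of Levin and Peres (2010). The link between cycle decompositions and diffusive behaviour appears in Mathieu (2006). We need a version that is uniform in the transition probabilities and prove it directly. The drift used for Theorem 4 is a random version of the classical rotation number.

## 7 Conclusion and Future Work

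A skill that uses only one-step predictions lowers the worst-case exponent of exploration in Gridworlds from $2$ to $3/2$, with no assumption of similarity between layouts. For agents that perceive only the goal and branching, the time $nD$ is optimal up to factors polynomial in the number of memory states and $\log n$. With cardinal actions and bounded memory, predicting reward alone leaves the exponent at $2$.

Theorem 3 does not cover cardinal actions combined with `bump`. Such a controller can sense directions and bends, and may be faster than ours. Our results also concern deterministic navigation only. Tasks with slipping, keys or crafting are natural next cases.

## A Proofs

### A.1 Nesting Depth

**Proof of Proposition 1.** Give each unit square with corners in $\mathbb Z^2$ the depth of the face containing it. Between adjacent squares, depth changes by at most one, and only across an edge of $G$.

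Let $z$ be a square of greatest depth $D$. For $1\le j\le D$, all squares within distance $D-j$ of $z$ have depth at least $j$. They meet $2(D-j)+1$ rows and as many columns. Each such row or column crosses at least two edges separating depth $j$ from depth $j-1$. Summing over $j$ gives $4D^2$ distinct edges, and $G$ has at most $2n$. ∎

### A.2 The Wall Agent

A *port* is a pair $(v,a)$ of a cell and a direction. For cardinal actions we include all directions, and for relative actions only the open ones. Let $\Omega$ be the set of ports and $m(v)$ the number at $v$, so $|\Omega|\le4n$.

Let $\rho$ send a port to the next one clockwise at its cell. Put $\iota(v,a)=(v+a,-a)$ if $v+a\in V$, and $\iota(v,a)=(v,a)$ otherwise. One step of the wall skill is the permutation $F=\rho\circ\iota$.

Assign each port to the face immediately counterclockwise of it, drawing blocked ports as short stubs. Then $F$ is the usual face-tracing permutation. Since $G$ is connected, its orbits correspond exactly to the faces.

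Regard a function $f$ on cells as a function on ports, with the counting inner product. Write $Uf=f\circ F$ and
$$K_\varepsilon=\sum_{t\ge1}\varepsilon(1-\varepsilon)^{t-1}U^t,\qquad g_\varepsilon=K_\varepsilon f,\qquad d_\varepsilon=f-g_\varepsilon .$$
The definition gives $U^{-1}g_\varepsilon=g_\varepsilon+\varepsilon d_\varepsilon$. Hence, on every orbit $O$,
$$\operatorname{osc}_O g_\varepsilon\le\varepsilon\sum_{x\in O}|d_\varepsilon(x)|,\tag{1}$$
where $\operatorname{osc}$ means maximum minus minimum. Taking squared norms in the same identity gives $\langle g_\varepsilon,d_\varepsilon\rangle=-\frac\varepsilon2\|d_\varepsilon\|^2$, so
$$\langle f,d_\varepsilon\rangle\ge\tfrac12\|d_\varepsilon\|^2.\tag{2}$$

**Lemma 1.** Suppose that for all $f$ and all cells $u,v$,
$$(f(u)-f(v))^2\le R\sum_\varepsilon q(\varepsilon)\|d_\varepsilon\|^2.$$
Then the expected number of decisions until one ends at a given cell is at most $40nR$. The expected number of steps is at most $40nR\sum_\varepsilon q(\varepsilon)/\varepsilon$.

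*Proof.* The cells occupied at decisions form an irreducible chain $P$. Each decision picks a uniform port at the current cell and applies a random power of $F$, so $m$ is invariant. A primitive step is the case $\varepsilon=1$. By (2),
$$\mathcal E(f):=\sum_v m(v)f(v)\,(f-Pf)(v)\ \ge\ \frac1{10}\sum_\varepsilon q(\varepsilon)\|d_\varepsilon\|^2 .$$

Let $\tau_v$ and $\tau_u^+$ denote hitting and return times. Every finite irreducible chain with stationary law $\pi$, reversible or not, satisfies
$$\pi(u)\Pr\nolimits_u(\tau_v<\tau_u^+)=\frac1{\mathbb E_u\tau_v+\mathbb E_v\tau_u}\qquad(u\ne v)$$
(Aldous and Fill, 2002, Corollary 2.8). The function $f(x)=\Pr_x(\tau_u<\tau_v)$ therefore has $\mathcal E(f)=|\Omega|/(\mathbb E_u\tau_v+\mathbb E_v\tau_u)$. The hypothesis gives $1\le10R\,\mathcal E(f)$, which proves the first claim. Decision durations are independent and identically distributed, so Wald's identity gives the second. ∎

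**Proof of Theorem 1.** Write $g=g_\varepsilon$ and $d=d_\varepsilon$. For each edge $e$ of $G$, choose a port $x_e$ along it. The ports $x_e$ and $\rho x_e$ lie on the two sides of $e$ and share a cell. Therefore
$$J_e:=|g(x_e)-g(\rho x_e)|=|d(x_e)-d(\rho x_e)|,\qquad\sum_eJ_e^2\le4\|d\|^2 .$$

Fix a port $o$ on the outer face, and let $x$ be a port on a bounded face. Start a random path of unit squares in the face of $x$. After $a$ eastward and $b$ northward steps, go east with probability $(a+1)/(a+b+2)$ and north otherwise. By induction, the position after $j$ steps is uniform on $j+1$ squares. After $n$ steps the path has left the bounding box of $V$. If $p_e$ is the probability that it crosses $e$, then
$$\sum_ep_e^2\le\sum_{j<n}\frac1{j+1}\le1+\ln n .$$

Erase loops from the sequence of faces visited, so that each face occurs at most once. Apply (1) within each face and pay $J_e$ at each crossing. Taking expectations and using Cauchy–Schwarz,
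$$|g(x)-g(o)|\le\varepsilon\sum_{y\in\Omega}|d(y)|+\sum_ep_eJ_e\le2\big(\varepsilon\sqrt n+\sqrt{1+\ln n}\big)\|d\|.$$
By (1), this also holds for $x$ on the outer face.

Since $|f-g|\le\|d\|$ everywhere, Lemma 1 applies with $R=O(\varepsilon^2n+\ln n)$. Substituting $\varepsilon$ proves both claims. ∎

**Proof of Theorem 2.** Index $K,g,d,q$ by $j$, where $\varepsilon_j=2^{-j}$, and let $J=\lceil\log_24n\rceil$. From $K_\varepsilon=\varepsilon U(I-(1-\varepsilon)U)^{-1}$ we obtain
$$K_\varepsilon-K_{\varepsilon/2}=\tfrac12K_\varepsilon(I-K_{\varepsilon/2}),\qquad\text{so}\qquad g_j-g_{j+1}=\tfrac12K_jd_{j+1}.$$

Take an orbit $O$ of length $\ell$, and let $i\le J$ be least with $2^i\ge\ell$. Write $\|\cdot\|_O$ for the norm restricted to $O$. For $j<i$, each row of $K_j$ on $O$ is a probability vector with entries at most
$$\frac{\varepsilon_j}{1-(1-\varepsilon_j)^\ell}\le2\varepsilon_j.$$
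Thus $|g_j-g_{j+1}|\le\sqrt{\varepsilon_{j+1}}\,\|d_{j+1}\|_O$ on $O$. Also $|f-g_0|\le\|d_0\|_O$, and (1) gives $\operatorname{osc}_Og_i\le\sqrt{\varepsilon_i}\,\|d_i\|_O$. Summing,
$$\operatorname{osc}_Of\le3\sum_{j\le J}2^{-j/2}\|d_j\|_O .$$

Any two cells $u,v$ are linked by at most $2D+1$ distinct faces, with consecutive faces sharing a cell. By Cauchy–Schwarz,
$$(f(u)-f(v))^2\le9(2D+1)\Big(\sum_{j\le J}\frac{2^{-j}}{q_j}\Big)\sum_jq_j\|d_j\|^2 .$$
In case 1, the bracket and the mean duration $\sum_jq_j2^j$ are both $O(\log n)$. In case 2 they are $O(\log^3n)$ and $O(1)$. Apply Lemma 1. ∎

**Proof of Corollary 1.** A decision at a cell starts with any given port there with probability at least $1/4$. From anywhere, that port is therefore used within $O(nR)$ decisions with probability at least $1/2$. Repetition and a union bound over ports give $O(nR\log n)$ decisions in expectation. Apply Wald's identity. ∎

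### A.3 The Lower Bound for Relative Actions

We work with cubic graphs, allowing loops and parallel edges, with a cyclic order at each vertex. A *dart* is a directed edge. Let $\iota$ reverse a dart and let $\rho$ rotate the three darts with a common head. Going back, left and right are the permutations
$$\mathsf B=\iota,\qquad\mathsf L=\iota\circ\rho,\qquad\mathsf R=\iota\circ\rho^2 .$$

A *block* is such a graph that is finite and connected, has vertex-disjoint cycles, and has two dangling half-edges called the entrance and exit. Blocks are concatenated by joining an exit to an entrance. To *cap* a half-edge is to end it at a new vertex carrying a loop. A graph with vertex-disjoint cycles consists of cycles and vertices joined by bridges, so any cyclic orders on it are realized by a plane drawing.

For a word $w=w_0\cdots w_{\ell-1}$ in $\mathsf L,\mathsf R$, a *$w$-walk* carries a phase $p\in\mathbb Z_\ell$. At each step it applies $w_p$ and increases $p$ by one.

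**Lemma 2 (reflecting block).** For every such word of length $\ell\ge1$, there is a block with at most $4\ell^2$ vertices that no $w$-walk crosses, in either direction or any phase.

*Proof.* We may assume that $w$ is not a power of a shorter word. Steps are invertible, so every walk that enters a block leaves it, and the $2\ell$ ways of entering correspond bijectively to the $2\ell$ ways of leaving. The numbers of forward and backward crossings are therefore equal. Call this number $t$.

Start with a bare edge, for which $t=\ell$. It suffices to decrease any positive $t$ by adding at most $4\ell$ vertices.

Let a forward crossing leave the exit in phase $i$, and let a backward crossing enter the exit in phase $j$. Attach an infinite binary tree to the exit. Continuing the first walk gives a ray $\alpha$, and tracing the second back in time gives a ray $\beta$. Read outwards, their turns are
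$$w_i,w_{i+1},\dots\qquad\text{and}\qquad\overline w_{j-1},\overline w_{j-2},\dots,$$
where the bar exchanges $\mathsf L$ and $\mathsf R$.

*Some choice has $\alpha\ne\beta$.* Suppose not. Distinct phases $i$ give distinct rays, so $t=1$. The equality $\alpha=\beta$ shows that $w$ has equally many of each letter, so $\ell$ is even. It also shows that $(x,p)\mapsto(\iota x,i+j-p)$ reverses $w$-walks. This defines an involution on the $\ell-1$ walks that enter and leave by the entrance. It has no fixed point, because a walk without backtracking cannot equal its own reverse. So $\ell-1$ is even too, a contradiction.

*Joining the rays.* Both rays have period $\ell$, so they part at one of their first $\ell$ vertices, say $z$. Cut $\alpha$ in the middle of its second edge beyond $z$. Cut $\beta$ in the middle of whichever of its first $\ell$ edges beyond $z$ carries the same phase. Join the two cuts, and keep only the vertices on the two shortened rays.

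There are at most $2\ell$ such vertices, and each except $z$ has a spare half-edge. Make one of these the new exit and cap the rest. The chosen forward crossing now follows $\alpha$, returns along $\beta$ and leaves by the entrance. Walks that returned to the entrance before still do. Hence $t$ decreases. ∎

In a two-way infinite chain of copies of a block, let the *height* $h$ of a dart be the index of the block containing its head.

**Lemma 3 (diffusion).** Let $M=48s^5$. For every $s$-state source over $\{\mathsf L,\mathsf R,\mathsf B\}$ and every $N\ge8M^2$, there is a block with at most $16s^4$ vertices with the following property. In its infinite chain, from any dart and memory state, with probability at least $1/2$ the height stays within less than $N$ of its initial value for $T=\lfloor N^2/(64M^4)\rfloor$ steps.

*Proof.* Modify the source so that at each step, with probability $1/(4T)$, it picks a uniform letter and next state. This makes it irreducible, and it changes the first $T$ steps with probability at most $1/4$.

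*Choice of block.* Let $\mu$ be the stationary law. The flow $\mu(q)\Pr(a,q'\mid q)$ is a circulation on $3s^2$ transitions. By repeatedly subtracting cycles, write it as a positive combination of at most $3s^2$ simple cycles. Each spells a word of length at most $s$.

Cyclically reduce these words using $\rho^3=\iota^2=1$. Each is conjugate either to an element of order at most three, or to a nonempty word in $\mathsf L,\mathsf R$ of length at most $s$. Concatenate the blocks of Lemma 2 for the latter words, and for $\mathsf L$ so that the result is nonempty. This uses at most $16s^4$ vertices. Conjugation preserves orbit sizes, so each original word has only finite orbits on the darts of the infinite chain.

*Zero drift.* Let $Y$ be the chain of memory states and darts modulo translation. It has at most $M$ states, and each transition has a height increment $\Delta h\in\{-1,0,1\}$.

Letters act by permutations, so each cycle of the source lifts to disjoint simple cycles of $Y$ that cover the transitions above it once. Each lifted cycle has total increment zero, since otherwise its word would have an infinite orbit. Giving each state of $Y$ the weight $\mu(q)$ of its memory thus yields a stationary flow that is a positive combination of cycles of length at most $M$ and total increment zero.

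It follows that $Y$ splits into closed irreducible classes, each with stationary mean increment zero. On each class we can therefore solve the Poisson equation
$$\mathbb E\big[\Delta h+\chi(Y_1)-\chi(Y_0)\mid Y_0=y\big]=0 .\tag{3}$$

*A bound on $\chi$.* Suppose two consecutive values of $\chi$ on a class differ by more than $M$. Let $A$ be the set of states above this gap. Sum (3) over $y\in A$ with stationary weights, and expand the sum into cycles.

A cycle inside $A$ contributes zero, and so does one disjoint from $A$. Any other cycle contributes through stretches that start in $A$ and end on leaving it. On each stretch, $\chi$ falls by more than $M$ and $h$ rises by at most $M$. Such a cycle exists by irreducibility, so the sum is negative. This contradicts (3).

We may therefore take $0\le\chi\le M^2$, whatever the transition probabilities are.

*Conclusion.* The process $h+\chi$ is a martingale with increments at most $2M^2$. If $h$ changes by $N$, it changes by at least $N/2$. By Kolmogorov's maximal inequality, this happens within $T$ steps with probability at most $16TM^4/N^2\le1/4$. ∎

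**Lemma 4 (drawing).** There is an absolute constant $C_0\ge1$ with the following property. Take a connected cubic plane graph with $\nu$ vertices and an even $W\ge C_0\nu$. Replacing each edge by a path of length $W$ gives the graph of a layout, with the same cyclic orders.

*Proof.* The boundary of a thin neighbourhood of a spanning tree crosses each remaining edge twice. Push it inwards through one corner at each vertex until it touches that vertex. By an orientation-preserving homeomorphism of the sphere, send this curve to the horizontal axis and its inside to the upper half-plane. Each edge now consists of at most three arches, and no arches cross.

Replace each vertex by three consecutive terminals, in the order of its edges, and join them along the axis. Together with the crossing points there are $4\nu+2$ terminals. Place them at consecutive integers, and put $H=\lfloor W/4096\rfloor$. For large $C_0$ we have $H\ge6\nu$.

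Draw the arch between terminals $i<j$ as three sides of a rectangle of height $H+j-i$. These arches do not cross. Each edge has length at most $16H$ and contains a vertical segment of length at least $H$.

Scale by $256$. Every edge now has even length at most $W$, and a vertical segment with an empty strip of width $256$ to its right. That segment has room for $32H$ rectangular detours, each using four rows. A detour of depth at most $128$ adds any chosen even length up to $256$. Since $32H\cdot256\ge W$, we can bring every edge to length exactly $W$. Parallel pieces remain at distance at least two, so no extra adjacencies arise. ∎

**Proof of Theorem 3.** If $D\le s^K/2$, a straight corridor with $n$ cells suffices. Otherwise set
$$b=16s^4,\qquad N=\Big\lfloor\frac D{24C_0b}\Big\rfloor,\qquad\nu=6Nb,$$
and let $W$ be the largest even integer not exceeding $n/(2\nu)$. For large $K$ we have $N\ge8M^2$. Since $D\le\sqrt n$, we also have $W\ge C_0\nu$ and $NW\ge n/(24b)$.

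Run the controller on the infinite plane cubic tree with each edge replaced by a path of length $W$, with no goal, starting at a junction. Record each arrival at a junction different from the last one recorded. Each recorded move is $\mathsf L$, $\mathsf R$ or $\mathsf B$ and takes at least $W$ steps.

The orientation-preserving symmetries of the tree are transitive on darts and preserve OPSRs. The recorded moves and memory states therefore form an $s$-state source. If there is a chance of never reaching another junction, assign that probability to an arbitrary transition. This only overstates the progress of the controller.

Take the block of Lemma 3 for this source. Concatenate $4N+1$ copies and cap both ends. The graph has at most $\nu$ vertices, so Lemma 4 gives a layout with at most $3\nu W/2\le n$ cells. Its nesting depth is at most its number of bounded faces, which is at most $\nu\le D$.

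Start at a junction of the middle block, and put the goal at the cap on one end. The subdivided tree covers this layout, preserving degrees and cyclic orders. The controller therefore behaves as on the tree until the goal comes within its horizon.

With probability at least $1/2$, the height changes by less than $N$ during the first $T$ recorded moves. On this event the goal stays at distance at least $NW$, which exceeds the horizon for large $K$. The exploration time is thus at least
$$\frac{TW}2\ge\frac{N^2W}{256M^4}\ge\frac{nD}{s^K}$$
for a large enough absolute constant $K$. ∎

### A.4 The Lower Bound for Goal Predictions

While the goal is beyond the horizon, all predictions are zero and the controller is a source. Let $\mathcal T$ be its set of transitions of positive probability, so $|\mathcal T|\le4s^2$. For $C\subseteq\mathcal T$, let $P_C$ be the source that idles, changing neither memory nor position, whenever it draws a transition outside $C$.

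Fix a large $T$ and put $\lambda=\ln T$. *With high probability* (w.h.p.) means with failure probability at most $\exp(-\Omega(\lambda^2))$, from every initial memory state. Constants and the required size of $T$ depend only on $s$. We take union bounds over polynomially many events in $T$, and do so a number of times bounded in terms of $s$.

**Corridors.** A corridor is an induced path in the grid, described by its word of directions. A *tile* is a corridor that begins and ends with $\mathsf{EE}$, and has no cells in its two leftmost or two rightmost columns other than its first two and last two.

Powers of a tile are tiles. If $\bar c$ denotes $c$ traversed backwards, then
$$Z(c)=\mathsf{EE}\;c\;\mathsf N^{|c|}\;\bar c\;\mathsf N^{|c|}\;c\;\mathsf{EE}$$
is also a tile. It consists of three vertically separated copies of $c$ and has length at most $6|c|$ when $|c|\ge4$.

An action word *crosses* a corridor if some consecutive piece of it leads from one end to the other through interior cells. Crossing $Z(c)$ in either direction requires crossing $c$ in both directions.

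Call $c$ *$\tau$-slow* if, for every $C$, w.h.p. the first $\tau$ steps of $P_C$ do not cross it. Say that $c$ *stops* $C$ if w.h.p. the first $T$ steps of $P_C$ do not cross it. Both properties pass to any tile containing $c$. Put $\Lambda_j=\lambda^{6j}$ and $\Lambda=\Lambda_{4s^2+1}$.

**Lemma 5 (folding).** Let $c$ be a $\tau$-slow tile, with $\tau<T$, that stops every set in a family $\mathcal B$. There is an integer $t^*\in[\tau,T]$ such that, for $m=\lceil\Lambda\sqrt{t^*/\tau}\,\rceil$, the tile $Z(c^m)$ is $t^*$-slow. Moreover, either $t^*=T$ or this tile stops a set outside $\mathcal B$.

*Proof.* Work on the two-way infinite repetition of $c$, measuring position in copies of $c$. An action cannot exchange two adjacent positions. Every word therefore induces a nondecreasing map that commutes with translation by one. Under such a map, the displacements of any two positions differ by at most one.

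The *range* of a word is the greatest distance by which any consecutive piece moves any position. Range is subadditive, and it is at most $2$ for a word that does not cross $c$.

*Step 1: waiting times.* Call $C$ *strong* if it is nonempty and strongly connected on the states it touches. From other states $P_C$ idles forever, so we ignore them. Let $\theta$ be the greatest expected time for $P_C$ to use a specified transition of $C$ from a specified state. Put $t_C=\max(\tau,\lceil\theta\lambda^2\rceil)$. By Markov's inequality, each such wait exceeds $2\theta j$ with probability at most $2^{-j}$. Thus w.h.p. it is at most $t_C$.

Some transition is w.h.p. used at most $\lambda^3$ times in $\lceil\theta\lambda^2\rceil$ steps. To see this, take a state and transition attaining $\theta$, and a path of at most $s$ transitions that starts at that state and ends with that transition. Waiting for these transitions in order takes mean time at least $\theta$. So one of them, $e$, has mean wait at least $\theta/s$ from its own initial state.

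This wait has second moment $O(\theta^2)$. By the Paley–Zygmund inequality, it exceeds $\theta/(2s)$ with probability $\Omega(s^{-2})$. The gaps between uses of $e$ are independent, and each contains such a wait. At most $4s\lambda^2$ long gaps fit into the time available, so a Chernoff bound proves the assertion.

*Step 2: drift.* Fix a state of a strong set $C$. A *chunk* runs $P_C$ from this state for $t_C$ steps, and then until the memory is in this state again. Chunks are independent and identically distributed. Put
$$\beta=\lambda^4\Lambda_{|C|-1}\sqrt{t_C/\tau},$$
and in this step replace each chunk of range above $\beta$ by the empty word.

Let $S_j$ be the displacement from position $0$ after $j$ chunks. Then $|\mathbb ES_{i+j}-\mathbb ES_i-\mathbb ES_j|\le1$. By Fekete's lemma there is $v$ with $|v|\le\beta$ and $|\mathbb ES_j-jv|\le1$ for all $j$.

Changing one chunk changes $S_j$ by at most $3\beta$. The bounded differences inequality (McDiarmid, 1989) gives
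$$\Pr(|S_j-\mathbb ES_j|>x)\le2\exp\big(-2x^2/(9j\beta^2)\big).$$
Hence w.h.p. any $j$ consecutive chunks among the first $T$ move any position by $jv\pm\beta\lambda\sqrt j$.

Put $j_C=\lceil(\beta\lambda/v)^2\rceil$, or $j_C=\infty$ if $v=0$. Let $t^*$ be the minimum of $T$ and the numbers $j_Ct_C$ over strong $C\notin\mathcal B$.

*Step 3: diffusion until $t^*$.* We show by induction on $|C|$ that, for $\tau\le t\le t^*$, w.h.p. the first $t$ steps of $P_C$ have range at most
$$\Lambda_{|C|}\sqrt{t/\tau}.\tag{4}$$
This is immediate if $C=\emptyset$ or $C\in\mathcal B$.

Suppose some $e\in C$ is w.h.p. used at most $\lambda^3$ times in these steps. Between its uses, the run agrees with a run of $P_{C\setminus\{e\}}$ driven by the same random draws. By induction and a union bound over starting times, w.h.p. the range is at most
$$(\lambda^3+1)\big(\Lambda_{|C|-1}\sqrt{t/\tau}+1\big)\le\tfrac12\lambda^4\Lambda_{|C|-1}\sqrt{t/\tau}.\tag{5}$$

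This covers every $C$ that is not strong. Such a set either has a transition on no cycle, which is used at most once, or has several disjoint components, one of which is never visited. For strong $C$, the bound (5) holds when $t=\tau$ by slowness, and when $\tau<t\le t_C$ by Step 1.

It remains to treat strong $C\notin\mathcal B$ with $t_C\le t\le t^*$. By (5), w.h.p. any $t_C$ consecutive steps among the first $3T$ have range at most $\beta/2$. By Step 1, w.h.p. the initial wait for the fixed state, and each chunk begun by time $T$, last at most $2t_C$. All these have range at most $\beta$, so none of the chunks is replaced.

Any piece of the first $T$ steps consists of $j$ whole chunks, for some $j\ge0$, and at most two remnants. W.h.p. every such piece has displacement
$$jv\pm\big(\beta\lambda\sqrt j+2\beta\big).\tag{6}$$
Within the first $t$ steps, $j\le t/t_C\le j_C$, so $j|v|\le2\beta\lambda\sqrt j$. The range is then at most
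$$5\beta\lambda\sqrt{t/t_C}=5\lambda^5\Lambda_{|C|-1}\sqrt{t/\tau}.$$
This proves (4). Consequently $c^m$, and hence $Z(c^m)$, is $t^*$-slow.

*Step 4: stopping a new set.* If $t^*<T$, then $t^*=j_Ct_C$ for a strong $C\notin\mathcal B$ with $v\ne0$. Since $t_C\le t^*$, the estimate (6) holds throughout the first $T$ steps. Movement against the sign of $v$ is therefore at most
$$\frac{\beta^2\lambda^2}{4|v|}+2\beta\le3\beta\lambda\sqrt{j_C}=3\lambda^5\Lambda_{|C|-1}\sqrt{t^*/\tau}<m .$$
So w.h.p. $P_C$ does not cross $c^m$ in that direction, and $Z(c^m)$ stops $C$. ∎

**Proof of Theorem 4.** The tile $\mathsf{EEEE}$ is $1$-slow. Starting from it with $\mathcal B$ empty, apply Lemma 5 repeatedly, adding each newly stopped set to $\mathcal B$. After at most $2^{4s^2}+1$ applications we reach $t^*=T$.

Each application multiplies $|c|/\sqrt\tau$ by at most $12\Lambda$. We obtain a $T$-slow tile of length at most $\sqrt T(\ln T)^{K'}$, where $K'$ depends only on $s$.

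Choose $T=\lceil2n^2/(\ln n)^K\rceil$ with $K=2K'+1$. For large $n$ the tile has fewer than $n/4$ cells. Append $\lfloor n/2\rfloor+1$ eastward steps, and put the start and goal at the two ends. The goal stays beyond the horizon until the tile has been crossed. With probability at least $1/2$ this takes more than $T$ steps, which proves the theorem. ∎
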